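# Rare Parameter Updates Beyond Linear Bandits: A Black-Box Reduction for Reinforcement Learning with O(log log T) Reward Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study decision making in which states are observed online but rewards can be read only at a few update times. Yu and Oh (2026) showed that $O(\log\log T)$ such updates suffice for linear bandits with i.i.d. contexts. We show that neither linearity nor independence is needed.

Our algorithm `RUSF` wraps an arbitrary fully sequential learner and feeds it coin flips biased by a scaled-down least-squares fit. The learner must have a high-confidence $\sqrt T$ regret bound on three-term combinations of the reward class. `RUSF` then preserves this bound, up to a constant factor and a fluctuation term, with fewer than $\log_2\log_2T$ updates. This holds in every environment with a stationary benchmark, including episodic, average-reward and partially observed problems.

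If only the learner's expected regret is bounded, the conversion costs a factor $\sqrt{\log(NT)}$ for a class of size $N$, and we prove this necessary up to logarithms in $T$. A variant needs only a learner for known rewards. For linear MDPs, a polynomial-time refinement attains the minimax rate $\tilde O(d\sqrt{H^3T})$ for large $T$ with $O(\log\log T)$ updates.

## 1 Introduction

Many learning systems see the immediate effects of an action long before they see its reward. Yu and Oh (2026) model this by *rare parameter updates*: rewards enter the learner's estimate only a few times, while all other observations may be used freely. Their algorithms are nearly minimax-optimal for linear contextual bandits with $O(\log\log T)$ updates.

The model also makes sense when rewards are nonlinear and actions change future states. This raises two questions:

- Which problems that can be learned with immediate rewards can also be learned with $O(\log\log T)$ reward updates?
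- How much regret does the restriction cost?

Our contributions are as follows.

- **A black-box conversion with constant overhead.** Rare updates cost no more than running a sequential learner at high confidence on a slightly enlarged reward class (Theorem 1). Convex symmetric classes need no enlargement. The number of updates depends only on $T$.
- **The price in expectation.** Starting from an expected-regret bound costs a factor $\sqrt{\log(NT)}$ (Theorem 2). Neither this factor nor the enlargement can be removed (Theorem 5).
- **Learners for known rewards suffice.** For reward classes of small eluder dimension, the base learner only has to handle the unknown dynamics (Theorem 3).
- **Minimax-optimal reinforcement learning with rare updates.** For linear MDPs we reduce the number of reward updates from $O(dH\log T)$ to $O(\log\log T)$ at the optimal regret rate (Theorem 4).

**Table 1.** Regret with $O(\log\log T)$ reward updates. The first two rows recover known rates. Appendix F gives the base learners.

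| Setting | Updates in earlier work | Regret here |
|---|---|---|
| Linear, i.i.d. contexts | $O(\log\log T)$ (Yu and Oh, 2026) | $\tilde O(d\sqrt T)$ |
| $K$ arms, general class | $O(\log\log T)$ (Simchi-Levi and Xu, 2022) | $\tilde O(\sqrt{KT\log N})$ |
| Dynamics class $\mathcal P$, decision-estimation coefficient of the enlarged class $\le\rho/\gamma$ | $T$ (Foster et al., 2021) | $\tilde O(\sqrt{\rho T\log(N\lvert\mathcal P\rvert)})$ |
| Average-reward MDP, diameter $D$ | $O(SA\log T)$ (Jaksch et al., 2010) | $\tilde O(DS^{3/2}A\sqrt T)$ |
| Weakly revealing POMDP | rewards known (Liu et al., 2022) | $\mathrm{poly}\cdot\sqrt T$ |
| Linear MDP | $O(dH\log T)$ (He et al., 2023) | $\tilde O(d\sqrt{H^3T})$ for large $T$ |

## 2 Strict Batching and Rare Updates When Actions Move the State

A *strictly batched* learner fixes its policy for a whole interval. A *rare-update* learner may react to everything it observes in the interval except the rewards.

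For linear bandits with i.i.d. contexts, the bounds of Zhang, Ji and Zhou (2021) show that this freedom saves at most one interval. In reinforcement learning the difference is unbounded. Strict batching needs $\Omega(H/\log_AT+\log\log T)$ batches for $\mathrm{poly}(S,A,H)\sqrt T$ regret in tabular MDPs of horizon $H$ (Zhang et al., 2022). Our results remove the dependence on $H$ when only the rewards are batched.

## 3 Bottleneck of Existing Rare-Update Algorithms

Existing methods construct an exploration rule for each model, using optimal design, arm elimination or inverse gap weighting. These rules compare the actions available in the current context. When actions move the state, the learner must also discover how to reach the informative contexts.

We avoid constructing an exploration rule. A learner with low regret must gather evidence against every reward function under which it would be playing badly. It does so even when its feedback is synthetic.

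## 4 Related Work

Doubly logarithmic schedules appear in Cesa-Bianchi et al. (2013), Perchet et al. (2016) and Gao et al. (2019). Ruan et al. (2021), Zhang, Ji and Zhou (2021) and Yu and Oh (2026) treat linear contextual bandits. Simchi-Levi and Xu (2022) and Qin and Zhang (2026) treat general reward classes with i.i.d. contexts.

For tabular MDPs, Zhang et al. (2022) reach the minimax rate with $O(H+\log\log T)$ strict batches. For linear MDPs, Hu et al. (2026) obtain $T^{3/4}$ regret with $O(H\log\log T)$ oracle calls. We know of no earlier black-box conversion to $O(\log\log T)$ reward updates.

Several ingredients have precedents.

- Replacing pending rewards by predictions is due to work on batch optimization, such as Desautels et al. (2014).
- Running an adaptive method on the zero input is the classical argument against adaptivity on convex symmetric classes (Bakhvalov, 1971). Our first interval is a noisy version of it.
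- Our change of measure is the lower-bound device of Lai and Robbins (1985), used here for an upper bound.
- Our recursion across intervals is akin to the induction of Simchi-Levi and Xu (2022).
- Theorem 3 uses the widths of Agarwal et al. (2023) and the switching rule of Zhao et al. (2023).
- Theorem 4 uses the variance weighting and monotone value estimates of He et al. (2023), and the first-order viewpoint of Wagenmaker et al. (2022).

## 5 Preliminaries

### 5.1 Notations

We write $x\wedge y=\min(x,y)$, $x_+=\max(x,0)$ and $\|x\|_W=\sqrt{x^\top Wx}$. All functions are measurable, and $T\ge16$.

### 5.2 Problem Setting: General Environments with Batched Rewards

In round $t$ the agent chooses an action, which may be a decision rule applied to that round's context. It immediately observes an outcome $z_t\in\mathcal Z$, possibly with side information. The unknown law of these observations may depend on the current action and on all earlier actions and observations, but not on rewards.

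The reward is $r_t=f^*(z_t)+\eta_t$, where $\eta_t$ is centered and 1-subgaussian given the past and the current observations. The horizon is split into $B$ intervals of lengths $n_1,\dots,n_B$. Rewards are revealed only at interval ends.

The benchmark is
$$V(u)=\sup_{\nu\in\mathcal N}\int u\,d\nu,$$
where $\mathcal N$ is a fixed, unknown set of distributions on $\mathcal Z$. Typically these are the occupation measures of policies. The functional $V$ is monotone, subadditive and positively homogeneous. For a stretch of $n$ rounds let
$$\mathrm{Reg}_n(u)=nV(u)-\sum_tu(z_t).$$
The regret of the agent is $\mathcal R(T)=\mathrm{Reg}_T(f^*)$.

**Assumption 1.** A known class $\mathcal F$ of $N$ functions $\mathcal Z\to[-1,1]$ contains some $f^\circ$ with $\|f^\circ-f^*\|_\infty\le1/T$.

Infinite classes are handled by taking $\mathcal F$ to be a net.

**Assumption 2.** There is $D\ge1$ such that, for every $u:\mathcal Z\to[-1,1]$, starting history, strategy, $n$ and $p\in(0,1)$,
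$$\mathbb P\Big(\mathrm{Reg}_n(u)<-D\sqrt{n\log(e/p)}\Big)\le p .$$

Thus no strategy beats the benchmark by more than a fluctuation. Integrating the tail gives $\mathbb E(-\mathrm{Reg}_n(u))_+\le2D\sqrt n$.

By Azuma's inequality, $D=\sqrt2$ works for i.i.d. contexts and when each round is a fresh episode. When rounds are the steps of episodes of length $H$, $D=O(\sqrt H)$ works. In a communicating MDP, telescoping the Bellman inequality gives $D$ of the order of the diameter. Adversarial contexts are excluded.

**Base learners.** For $a\in[0,1/16]$ define
$$\mathcal G_a=\{af+(f'-f'')/4:\ f,f',f''\in\mathcal F\}.$$
This class has at most $N^3$ elements, and it lies inside any convex symmetric class that contains $\mathcal F$.

A *base learner* is told $a$ and $n$ and acts for $n$ rounds. After each round it receives a $\pm1$ reward with mean $u(z_t)$, for an unknown $u\in\mathcal G_a$. Its guarantees must hold for all such $a$ and $u$, all $n\le T$, and every starting history.

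For a confidence level $\delta\in(0,1)$ put
$$\iota=\log(4eB/\delta),\qquad\Lambda=\iota+\log N.$$

## 6 Algorithms & Regret Analysis

### 6.1 Note on the Update Schedule

Our default schedule is static, with $B=\lceil\log_2\log_2T\rceil$ intervals and $B-1$ updates. Let $x_j=2^{1-j-2^j}$. Set $n_\ell=\lceil Tx_{B-\ell}\rceil$ for $\ell<B$, and give the remaining rounds to the last interval.

### 6.2 Proposed Algorithms

**Algorithm 1: `RUSF` (Rare Updates with Synthetic Feedback)**

Pick any $\hat f_0\in\mathcal F$. For $\ell=1,\dots,B$:

1. Set $a_\ell=0$ if $\ell=1$, and $a_\ell=\frac1{16}\big(1\wedge\sqrt{n_{\ell-1}/n_\ell}\big)$ otherwise.
2. Start a fresh base learner with inputs $(a_\ell,n_\ell)$ and play its actions.
3. After each round, give it a fresh $\pm1$ coin flip with mean $a_\ell\hat f_{\ell-1}(z_t)$.
4. At the end of the interval, read its true rewards and compute $\hat f_\ell\in\arg\min_{f\in\mathcal F}\sum_t(r_t-f(z_t))^2$ over this interval.

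The last estimate $\hat f_B$ is needed only in the analysis. The base learner never sees a true reward. The factor $a_\ell$ makes estimated gaps look smaller, which forces enough exploration for the next, longer interval.

The variant `RUSF-R` splits each interval into $k=\lceil5\Lambda\rceil$ blocks whose lengths differ by at most one. It starts a fresh base learner in each block and is otherwise identical.

### 6.3 Regret Analysis

**Theorem 1 (Regret of `RUSF`).** *Let Assumptions 1 and 2 hold, and suppose the base learner satisfies*
$$\mathbb P\big(\mathrm{Reg}_n(u)>C\sqrt n\big)\le e^{-3\Lambda}=\Big(\frac{\delta}{4eBN}\Big)^3 .$$
*Then `RUSF` makes fewer than $\log_2\log_2T$ updates and, with probability at least $1-\delta$,*
$$\mathcal R(T)\le1200\,(C+D\sqrt\iota)\sqrt T .$$

**Discussion of Theorem 1.** Many guarantees for general function classes depend on their failure probability $p$ only through $\log(N/p)$. Taking $p=e^{-3\Lambda}$ then costs a constant factor and an additive $\log B$ inside that term. Such guarantees survive essentially unchanged, as in the first three rows of Table 1. The reduction itself pays nothing for the complexity of the dynamics.

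**Theorem 2 (Regret of `RUSF-R`).** *Let Assumptions 1 and 2 hold, and suppose the base learner satisfies $\mathbb E\,\mathrm{Reg}_n(u)\le C\sqrt n$. Then `RUSF-R` with $\delta=1/T$ makes fewer than $\log_2\log_2T$ updates and*
$$\mathbb E\,\mathcal R(T)=O\Big((C+D)\sqrt{T\log(NT)}\Big).$$

**Discussion of Theorem 2.** Linear rewards with features and parameters in the unit ball form a convex symmetric class with $\log N=O(d\log T)$. Hence, under Assumption 2, $\sqrt T$-learnability with immediate linear rewards always implies $\sqrt T$-learnability with $O(\log\log T)$ updates, at the cost of a factor $O(\sqrt{d\log T})$.

**Remark 1 (Any number of updates).** Let $\Gamma=C+D\sqrt\iota$, assume $T\ge\Gamma^2$, and put $y=(T/\Gamma^2)^{1/(2-2^{1-B})}$. Use the schedule $n_\ell=\lceil\Gamma^2y^{2-2^{1-\ell}}\rceil$, cut off at the horizon. Under the hypothesis of Theorem 1, inequality (3) below gives regret $O(B\Gamma^2y)$. The exponent of $T$ is optimal already for two-armed bandits (Gao et al., 2019), so $\Omega(\log\log T)$ updates are necessary for $\sqrt T$ regret.

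### 6.4 Time-Complexity of Algorithms

`RUSF` adds one function evaluation and one coin flip per round, plus $B-1$ least-squares fits. It limits access to rewards but does not reduce the base learner's own computation.

## 7 Extensions to Known-Reward Learners and Linear MDPs

### 7.1 Proposed Algorithm: `RUSF-K`

Many reinforcement learning guarantees assume a known reward function. To use them, define the width after outcomes $z_1,\dots,z_{t-1}$ and the associated eluder dimension:
$$\omega_t(z)^2=\max_{f,f'\in\mathcal F}\frac{(f(z)-f'(z))^2}{4+\sum_{s<t}(f(z_s)-f'(z_s))^2},\qquad d_{\mathcal F}=1+\sup_{z_1,\dots,z_T}\sum_{t=1}^T\omega_t(z_t)^2 .$$
For linear classes, the elliptical potential lemma gives $d_{\mathcal F}=\tilde O(d)$.

`RUSF-K` replaces steps 2 and 3 of Algorithm 1. It freezes the width $\bar\omega$ computed from the current interval's outcomes, and runs a learner on the known reward
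$$a_\ell\hat f_{\ell-1}+\big(\tfrac12\wedge\sqrt\Lambda\,\bar\omega\big).$$
Once the sum of $\bar\omega(z_t)^2$ over this run reaches 1, it recomputes $\bar\omega$ and restarts the learner.

### 7.2 Regret Analysis

**Theorem 3 (Regret of `RUSF-K`).** *Let Assumptions 1 and 2 hold. Suppose that a learner, given any $u:\mathcal Z\to[-1,1]$ and started from any history, has $\mathrm{Reg}_n(u)\le C\sqrt n$ for all $n\le T$ with probability at least $1-\delta/(4T)$. Then `RUSF-K` makes fewer than $\log_2\log_2T$ updates and, with probability at least $1-\delta$,*
$$\mathcal R(T)=O\Big((C+\sqrt\Lambda)\sqrt{d_{\mathcal F}T}+D\sqrt{\iota T}\Big).$$

In linear MDPs the cost of the restarts can be moved out of the leading term. Such an MDP has horizon $H$, finitely many actions, i.i.d. initial states, and known features $\|\phi(s,a)\|_2\le1$ in $\mathbb R^d$. Rewards lie in $[0,1]$ and have means $r_h=\langle\phi,\theta_h\rangle$ with $\|\theta_h\|_2\le\sqrt d$. For every bounded $v$, the next-state expectation $P_hv$ is linear in $\phi$, with a coefficient of norm at most $\sqrt d\|v\|_\infty$.

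**Theorem 4 (Linear MDPs).** *There is an algorithm that reads rewards $O(\log\log T)$ times in $T$ episodes, runs in time polynomial in $d,H,T$ and the number of actions, and has expected regret*
$$\tilde O\big(d\sqrt{H^3T}\big)+\mathrm{poly}(d,H,\log T).$$

**Discussion of Theorem 4.** The leading term matches the $\Omega(d\sqrt{H^3T})$ lower bound of Zhou et al. (2021) up to logarithms. The number of updates depends on neither $d$ nor $H$. We have not optimized the additive polynomial.

## 8 Lower Bounds

**Theorem 5.** *Let $m$ be an integer with $4\log_2(T+1)\le m\le\sqrt T$. There are a class $\mathcal F$ of size $N=2^m$ and two known environments with $D=1$ such that the following hold.*

1. *In both, every algorithm with at most $m/(4\log_2(T+1))$ intervals, even adaptively scheduled ones, has expected regret at least $T/4$ for some $f^*\in\mathcal F$.*
2. *In the first, the hypothesis of Theorem 2 holds with $C=O(\sqrt{T/m}\,\log T)$.*
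3. *In the second, a sequential learner has expected regret $O(\sqrt{nm\log T})$ on $\{af:a\in[0,1],f\in\mathcal F\}$ for all $n\le T$.*

**Discussion of Theorem 5.** In the first environment $T/4=\Omega(C\sqrt{T\log N}/\log T)$. So Theorem 2 is tight up to logarithms in $T$, for all algorithms and not only black-box ones. The second environment, with $m=\lceil\log^3T\rceil$, shows that a guarantee on $\mathcal F$ and its multiples cannot replace one on $\mathcal G_a$.

## 9 Conclusion

Given a stationary benchmark and a sequential learner for the enlarged reward class, $O(\log\log T)$ reward updates suffice regardless of the dynamics. The general reduction need not preserve the best dimension dependence of a particular model. For example, it does not recover the small-$K$ rate of Yu and Oh (2026), and our average-reward bound is not minimax-optimal. Theorem 4 removes this loss for linear MDPs. Characterizing the models for which it can be removed remains open.

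# Appendix

## A Proof of Theorem 1

For a number $\Gamma\ge1$, chosen in each proof, put $\varepsilon_\ell=\Gamma/\sqrt{n_\ell}$ and $\bar\varepsilon_\ell=\max(\varepsilon_{\ell-1},\varepsilon_\ell)$. Then $a_\ell=\varepsilon_\ell/(16\bar\varepsilon_\ell)$ for $\ell\ge2$. Let $\mu_\ell(u)$ be the average of $u(z_t)$ over interval $\ell$. Define
$$e_\ell=\hat f_\ell-f^\circ,\qquad u_\ell^\pm=a_\ell\hat f_{\ell-1}\pm e_\ell/4,\qquad g_\ell=2\hat f_{\ell-1}-f^\circ,$$
$$\Delta_\ell=V(f^\circ+2e_\ell)+V(f^\circ-2e_\ell)-2V(f^\circ),$$
$$X_\ell=2\big[V(\hat f_{\ell-1})-\mu_\ell(\hat f_{\ell-1})\big]-\big[V(g_\ell)-\mu_\ell(g_\ell)\big].$$
The second difference $\Delta_\ell$ measures how much the estimation error matters for decisions.

**Lemma 1.** *(i) For $\ell\ge2$, $V(f^\circ)-\mu_\ell(f^\circ)\le\Delta_{\ell-1}+X_\ell$.*

*(ii) If*
$$V(u_\ell^+)+V(u_\ell^-)\le2a_\ell V(\hat f_{\ell-1})+3\varepsilon_\ell\tag{1}$$
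*for all $\ell$, then $\Delta_\ell\le48\varepsilon_\ell$ for all $\ell$.*

*Proof.* We use only that $\mu_\ell$ is linear and that $V$ is subadditive and positively homogeneous. Write $\hat f=\hat f_{\ell-1}$, $e=e_{\ell-1}$ and $a=a_\ell$.

(i) Since $f^\circ=2\hat f-g_\ell$ and $g_\ell=f^\circ+2e$,
$$V(f^\circ)-\mu_\ell(f^\circ)=V(f^\circ)+V(f^\circ+2e)-2V(\hat f)+X_\ell .$$
The identity $3f^\circ=2\hat f+(f^\circ-2e)$ gives $-2V(\hat f)\le V(f^\circ-2e)-3V(f^\circ)$. Substituting proves (i).

(ii) The decomposition
$$f^\circ\pm2e_\ell=8u_\ell^\pm+4a(f^\circ-2e)+(1-12a)f^\circ$$
has nonnegative coefficients. Apply $V$, add the two signs and use (1):
$$\Delta_\ell\le24\varepsilon_\ell+16aV(\hat f)+8aV(f^\circ-2e)-24aV(f^\circ).$$
Since $2V(\hat f)\le V(f^\circ+2e)+V(f^\circ)$, we obtain
$$\Delta_\ell\le24\varepsilon_\ell+8a_\ell\Delta_{\ell-1}.$$
The claim follows by induction, because $a_1=0$ and $8a_\ell\le\varepsilon_\ell/(2\varepsilon_{\ell-1})$ for $\ell\ge2$. ∎

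**Lemma 2.** *Let $\Gamma\ge D\sqrt\iota$. Outside an event of probability at most $\delta/2$, if*
$$V(u_\ell^+)+V(u_\ell^-)\le2a_\ell\mu_\ell(\hat f_{\ell-1})+2\varepsilon_\ell\tag{2}$$
*for all $\ell$, then*
$$\mathcal R(T)\le2+2n_1+83\,\Gamma\sum_{\ell=2}^B\frac{n_\ell}{\sqrt{n_{\ell-1}\wedge n_\ell}} .\tag{3}$$
*For the default schedule, the right side is at most $1200\,\Gamma\sqrt T$.*

*Proof.* In each interval apply Assumption 2, with $p=\delta/(4B)$, to $\hat f_{\ell-1}$ and $g_\ell/3$. Both are fixed when the interval starts. This gives
$$\mu_\ell(\hat f_{\ell-1})\le V(\hat f_{\ell-1})+\varepsilon_\ell,\qquad\mu_\ell(g_\ell)\le V(g_\ell)+3\varepsilon_\ell .$$
The first inequality turns (2) into (1).

By subadditivity, the left side of (2) is at least $2a_\ell V(\hat f_{\ell-1})$. For $\ell\ge2$ this yields $V(\hat f_{\ell-1})-\mu_\ell(\hat f_{\ell-1})\le\varepsilon_\ell/a_\ell=16\bar\varepsilon_\ell$, so $X_\ell\le35\bar\varepsilon_\ell$.

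By Lemma 1, interval $\ell\ge2$ has regret at most $83n_\ell\bar\varepsilon_\ell$ for $f^\circ$. The first interval costs at most $2n_1$, and passing from $f^\circ$ to $f^*$ costs at most 2. This proves (3).

Now take the default schedule. Since $\sum_{j\ge1}x_j<0.29$, we have $n_B\ge T/2$ and the lengths are nondecreasing. Also $\frac12\log_2T\le2^{B-1}<\log_2T$. Hence $n_1\le2\sqrt T$, and $Tx_j\ge1$ for $j\le B-2$. As $x_j/\sqrt{x_{j+1}}=2^{1-j/2}$, the sum in (3) is at most $2\sqrt T\sum_{j\ge0}2^{1-j/2}\le14\sqrt T$. ∎

Let $S_\ell(f)=\sum_t(f(z_t)-f^\circ(z_t))^2$, summed over interval $\ell$.

**Lemma 3.** *With probability at least $1-\delta/4$, $S_\ell(\hat f_\ell)\le8\Lambda$ for all $\ell$.*

*Proof.* For $g=f-f^\circ$, the process $\exp\big(\frac12\sum_tg(z_t)\eta_t-\frac18\sum_tg(z_t)^2\big)$ is a supermartingale. Markov's inequality and a union bound give, for all $f$ and $\ell$,
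$$\sum_tg(z_t)\eta_t\le S_\ell(f)/4+2(\Lambda-1).$$
Least-squares optimality and Assumption 1 give $S_\ell(\hat f_\ell)\le2\sum_te_\ell(z_t)\eta_t+4$. Combining the two inequalities proves the claim. ∎

**Lemma 4 (Change of measure).** *Condition on everything before interval $\ell$. Fix $f\in\mathcal F$ and a sign, and let $u=a_\ell\hat f_{\ell-1}\pm(f-f^\circ)/4$. Let $\mathbb P_u$ be the law of the interval when the coin flips have mean $u(z_t)$ instead. For every event $A$ determined by the interval's outcomes,*
$$\mathbb P\big(A,\ S_\ell(f)\le8\Lambda\big)\le\sqrt{e^\Lambda\,\mathbb P_u(A)} .$$

*Proof.* The two laws differ only in the coin flips. So $L=d\mathbb P/d\mathbb P_u$ is the product of the coins' likelihood ratios. Since $|u|\le9/16$, the conditional second moment of the $t$-th ratio under $\mathbb P_u$ is
$$1+\frac{(f-f^\circ)(z_t)^2}{16(1-u(z_t)^2)}\le\exp\Big(\frac{(f-f^\circ)(z_t)^2}{8}\Big).$$
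Therefore $\mathbb E_u[L^2e^{-S_\ell(f)/8}]\le1$, and so $\mathbb E_u[L^2\mathbf 1\{S_\ell(f)\le8\Lambda\}]\le e^\Lambda$. Now apply Cauchy–Schwarz to $\mathbb E_u[L\,\mathbf 1\{S_\ell(f)\le8\Lambda\}\,\mathbf 1_A]$. ∎

**Proof of Theorem 1.** Take $\Gamma=C+D\sqrt\iota$. Each $u$ in Lemma 4 belongs to $\mathcal G_{a_\ell}$. So the event $A=\{\mathrm{Reg}_{n_\ell}(u)>C\sqrt{n_\ell}\}$ has $\mathbb P_u(A)\le e^{-3\Lambda}$, and Lemma 4 gives
$$\mathbb P\big(A,\ S_\ell(f)\le8\Lambda\big)\le e^{-\Lambda}.$$
A union bound over $\ell$, $f$ and the sign costs $2BNe^{-\Lambda}\le\delta/4$.

Outside this event and the failure event of Lemma 3, we may take $f=\hat f_\ell$. This gives $V(u_\ell^\pm)\le\mu_\ell(u_\ell^\pm)+\varepsilon_\ell$ for both signs. Adding the two inequalities cancels $\mu_\ell(e_\ell)$ and yields (2). Lemma 2 completes the proof. ∎

## B Proof of Theorem 2

Put $c=32(C+2D)$ and $\Gamma=c\sqrt{2k}$. We first show that (1) holds for all $\ell$ with probability at least $1-\delta$.

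If $n_\ell<k$, then $\varepsilon_\ell\ge1$, and (1) follows from $|e_\ell|\le2$. Otherwise every block has length at least $n_\ell/(2k)$.

Fix $u$ as in Lemma 4. Call a block of length $b$ *bad for $u$* if
$$\mathrm{Reg}_b(u)>c\sqrt b\quad\text{or}\quad\mathrm{Reg}_b(\hat f_{\ell-1})<-c\sqrt b .$$
Under $\mathbb P_u$, given the earlier blocks, $\mathrm{Reg}_b(u)_+$ has mean at most $(C+2D)\sqrt b$, and $(-\mathrm{Reg}_b(\hat f_{\ell-1}))_+$ has mean at most $2D\sqrt b$. By Markov's inequality, the block is bad with conditional probability at most $1/16$. Hence
$$\mathbb P_u(\text{at least }k/2\text{ blocks are bad for }u)\le2^k16^{-k/2}\le e^{-3\Lambda}.$$

Apply Lemmas 3 and 4 with the same union bound as before. With probability at least $1-\delta$, in every such interval fewer than half of the blocks are bad for $u_\ell^+$, and likewise for $u_\ell^-$. Some block is therefore bad for neither. If it has length $b$ and empirical average $\mu'$, then
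$$V(u_\ell^+)+V(u_\ell^-)\le2a_\ell\mu'(\hat f_{\ell-1})+\frac{2c}{\sqrt b}\le2a_\ell V(\hat f_{\ell-1})+\frac{3c}{\sqrt b}.$$
Since $c/\sqrt b\le\varepsilon_\ell$, this is (1).

We always have $\Delta_\ell\le8$, so Lemma 1(ii) gives $\mathbb E\Delta_\ell\le48\varepsilon_\ell+8/T$.

The actual coin mean $a_\ell\hat f_{\ell-1}$ lies in $\mathcal G_{a_\ell}$. Summing the base guarantee over blocks, and applying Assumption 2 to $g_\ell/3$, gives for $\ell\ge2$
$$\mathbb EX_\ell\le\frac{2C\sqrt{k/n_\ell}}{a_\ell}+\frac{6D}{\sqrt{n_\ell}}\le35\bar\varepsilon_\ell .$$
By Lemma 1(i), $\mathbb E\mathcal R(T)$ is at most the right side of (3) plus 8. Finally, $k=O(\log(NT))$. ∎

## C Proof of Theorem 3

Fix an interval of length $n$, and let $\bar\omega_t$ be the frozen width used in round $t$. Before round $t$, the sum of $\bar\omega_t(z_s)^2$ over the current run is below 1. So every denominator in the definition of the width has at most doubled since the run began, and $\bar\omega_t^2\le2\omega_t^2$.

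It follows that $\sum_t\bar\omega_t(z_t)^2\le2(d_{\mathcal F}-1)$. Each completed run contributes at least 1 to this sum, so the interval has at most $2d_{\mathcal F}$ runs.

On the event of Lemma 3, $|e_\ell|\le\sqrt{4+8\Lambda}\,\bar\omega_t\le4\sqrt\Lambda\,\bar\omega_t$ everywhere. Also $|e_\ell|\le2$. Hence the known reward $u_t$ used in round $t$ dominates both $u_\ell^+$ and $u_\ell^-$.

There are at most $T$ runs in total, so all of them meet their guarantee with probability at least $1-\delta/4$. By monotonicity of $V$ and Cauchy–Schwarz,
$$nV(u_\ell^\pm)\le\sum_tV(u_t)\le\sum_tu_t(z_t)+C\sqrt{2d_{\mathcal F}n}\le na_\ell\mu_\ell(\hat f_{\ell-1})+(C+\sqrt\Lambda)\sqrt{2d_{\mathcal F}n}.$$
This gives (2) with $\Gamma=(C+\sqrt\Lambda)\sqrt{2d_{\mathcal F}}+D\sqrt\iota$, and Lemma 2 applies. ∎

## D Proof of Theorem 4

The idea is to reshape the reward so that its positive part is small. Learning the dynamics then becomes a lower-order cost.

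Write $z=(s,a)$, $J(\pi,u)=\mathbb E^\pi\sum_hu_h(z_h)$ and $V(u)=\max_\pi J(\pi,u)$. The symbol $\mathsf p$ denotes a polynomial in $d,H,\log T$ that may change between occurrences. We use at most $\mathsf p$ concentration events, each failing with probability at most $T^{-3}$. Their failure adds at most $\mathsf p$ to the expected regret, so we assume that they hold.

We use four standard tools, with $t\le2T$ and $W_t=\lambda I+\sum_{i\le t}x_ix_i^\top$.

- **(T1)** (Zhou and Gu, 2022, Theorem 4.3.) Let $x_t$ be predictable, and let $\eta_t$ be martingale differences with conditional variance at most $\kappa^2$, where $\kappa\ge1$. Suppose $|\eta_t|\|x_t\|_{W_{t-1}^{-1}}\le\kappa$, and that $1/\lambda$, $\|x_t\|_2$ and $|\eta_t|$ are at most polynomial in $dHT$. With probability $1-p$, for all $t$, $\|\sum_{i\le t}x_i\eta_i\|_{W_t^{-1}}=O(\kappa\sqrt d\log(dHT/p))$.
- **(T2)** (Abbasi-Yadkori et al., 2011.) Under the same size bounds, $\sum_t1\wedge\|x_t\|^2_{W_{t-1}^{-1}}=\tilde O(d)$, and $\det W_t$ doubles $\tilde O(d)$ times. Between doublings, $\|\cdot\|^2_{W_t^{-1}}$ changes by a factor of at most 2.
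- **(T3)** (Freedman's inequality.) For adapted variables in $[0,\mathsf p]$, the partial sums and the sums of conditional means are each at most twice the other plus $\mathsf p$.
- **(T4)** Consider functions built from fixed functions and $\mathsf p$ terms $\langle\phi,\vartheta\rangle$ and $\|\phi\|_M$ by a fixed pattern of sums, minima and maxima. If all parameters are at most polynomial in $dHT$, gridding them gives a $T^{-4}$-cover of log-size $\mathsf p$.

**Lemma 5.** *Let $u$ be a known bounded reward with $u_h\le1$, $\max_au_h(s,a)\ge0$ for all $h,s$, and $V(u_+)\le\zeta$. A polynomial-time learner achieves, for all $n\le2T$,*
$$\sum_{t\le n}\big[V(u)-J(\pi_t,u)\big]\le\mathsf p\,(\sqrt{\zeta n}+1).$$

*Proof.* The learner keeps functions $U_h$, initially $H-h$, and acts greedily for $u_h+U_h$. Put $v_h=\max_a(u_h+U_h)$ and $v_{H+1}=0$. A new sample $(z,s')$ at step $h$ receives
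$$\sigma^2=U_h(z)+\|\phi(z)\|_{W_h^{-1}}+1/T,$$
where $W_h=I+\sum\phi\phi^\top/\sigma^2$ sums over earlier samples.

Whenever some $\det W_h$ has doubled since the last plan, the learner replans for $h=H,\dots,1$. It computes the $\sigma^{-2}$-weighted ridge fit $\hat\vartheta$ of $v_{h+1}(s')$ and sets
$$U_h\leftarrow U_h\wedge\big(\langle\phi,\hat\vartheta\rangle_++\beta\|\phi\|_{W_h^{-1}}\big).$$
Thus $v_h$ stays in $[0,H]$ and decreases over time. We claim that, for a suitable $\beta=\mathsf p$, at all times
$$0\le\xi_h:=U_h-P_hv_{h+1}\le3\beta\|\phi\|_{W_h^{-1}} .\tag{4}$$
We also plan once before the first episode, so it suffices to argue by induction over plans.

For each $[0,H]$-valued $v$ in the cover (T4), apply (T1) with $\kappa=H$ to
$$x=\phi/\sigma,\qquad\eta=\mathbf 1\{P_hv(z)\le\sigma^2\}\,\big(v(s')-P_hv(z)\big)/\sigma .$$
By induction and monotonicity, the current $v_{h+1}$ satisfies $P_hv_{h+1}(z)\le\sigma^2-1/T$ at every past sample. So all indicators equal 1 for its approximant in the cover. The approximation error and the ridge bias add at most $\mathsf p$. Hence $|\langle\phi,\hat\vartheta\rangle-P_hv_{h+1}|\le\beta\|\phi\|_{W_h^{-1}}$. The old $U_h$ also dominates $P_hv_{h+1}$, so (T2) gives (4) until the next plan.

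By (4), $v_1$ is optimistic, so the regret is at most $Y=\sum_tJ(\pi_t,\xi)$. Unrolling the greedy policy gives $\mathbb E^{\pi_t}U_h(z_h)\le\zeta+J(\pi_t,\xi)$. By (T3), the sum of $U_h(z)$ over all samples is at most $2H(\zeta n+Y)+\mathsf p$.

At most $\mathsf p$ samples have $\|\phi/\sigma\|_{W_h^{-1}}>1$. Let $Z$ be the sum of $\|\phi\|_{W_h^{-1}}$ over the others. Cauchy–Schwarz and (T2) give $Z^2\le\mathsf p(\zeta n+Y+Z+1)$. By (4) and (T3), $Y\le6\beta Z+\mathsf p$. Solving these two inequalities proves the lemma. ∎

**Step 1: warm-up.** For $n_0=\lceil\sqrt T\rceil$ episodes, let $\Sigma_h=I+\sum\phi\phi^\top$. Run Lemma 5 on the frozen reward $\|\phi\|_{\Sigma_h^{-1}}$, refreezing and restarting at each determinant doubling. These rewards decrease over time. By Lemma 5 with $\zeta=H$, (T2) and (T3), the final matrices satisfy
$$n_0\,V(\|\phi\|_{\Sigma^{-1}})\le\mathsf p\sqrt{n_0}.$$

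Read the rewards, and put $w_h=H\wedge\beta_0\|\phi\|_{\Sigma_h^{-1}}$ and $\underline v_{H+1}=0$. For $h=H,\dots,1$, compute ridge fits $\hat q,\hat p_1,\hat p_2$, clipped to $[0,H]$, of the targets
$$\text{reward}+\underline v_{h+1}(s'),\qquad\underline v_{h+1}(s'),\qquad\underline v_{h+1}(s')^2/H .$$
Set $\underline q_h=(\hat q-w_h)_+\wedge(H-h+1)$ and $\underline v_h=\max_a\underline q_h$. By (T1) and (T4), all three fits have error at most $w_h$ for a suitable $\beta_0=\mathsf p$. Moreover $\zeta:=V(w)\le\mathsf pT^{-1/4}$.

We may assume that $T$ exceeds any required $\mathsf p$, since otherwise the trivial bound $HT$ proves the theorem. In particular $\zeta\le1$.

**Step 2: reshaping.** Define
$$f_h^\circ=r_h+P_h\underline v_{h+1}-\underline v_h,\qquad\hat f_{0,h}=\underline q_h-\underline v_h .$$
Then $J(\pi,r-f^\circ)=\mathbb E\,\underline v_1(s_1)\le H$ for every $\pi$, so $f^\circ$ and $r$ give the same regret. Also $\max_a\hat f_0=0$ and $\hat f_0\le f^\circ\le\hat f_0+2w$.

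Let $\mathrm{Var}_h(z)$ be the conditional variance of $\underline v_{h+1}(s')$. Shifting the index $h$, and using $r-f^\circ\ge-2w$, we get
$$J(\pi,\mathrm{Var})\le\mathbb E^\pi\sum_h\big[\underline v_h^2-(P_h\underline v_{h+1})^2\big]\le2H\,J\big(\pi,(r-f^\circ)_+\big)\le2H(H+2\zeta).$$
The known function $\hat\sigma_h^2=H+H\hat p_2-\hat p_1^2+3Hw_h$ lies between $H+\mathrm{Var}_h$ and $H+\mathrm{Var}_h+6Hw_h$. Hence $V(\hat\sigma^2)=O(H^2)$.

**Step 3: the intervals.** Use $n_\ell=\lceil T^{1-2^{-\ell}}\rceil$ and the factors $a_\ell$ of Algorithm 1. There are $O(\log\log T)$ intervals. Policy gaps are nonnegative, so in the analysis we may complete the last interval.

Each interval starts from $W_h=I/(dH^2)$. A new sample adds $\phi\phi^\top/\sigma^2$ to $W_h$, where $\sigma^2=\hat\sigma_h^2(z)+H\|\phi(z)\|_{W_h^{-1}}$.

At the end of the interval, fit $\text{reward}+\underline v_{h+1}(s')$ by ridge regression with weights $\sigma^{-2}$. Subtract $\underline v_h$ and clip to $[\hat f_0,\hat f_0+2w]$ to obtain $\hat f_\ell$. Tool (T1) applies with $\kappa=2$, and the ridge bias is $O(1)$. No cover is needed, because $\underline v$ is fixed. So for some $\beta_1=\tilde O(\sqrt d)$ and every value $\bar W_h$ taken by $W_h$ during the interval,
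$$|e_\ell|\le b:=2w\wedge\beta_1\|\phi\|_{\bar W^{-1}} .$$

During the interval, run Lemma 5 on $u/H$, where $u=a_\ell\hat f_{\ell-1}+b/4$. Refreeze $\bar W$ and restart at each determinant doubling. The lemma applies because $u\le w\le H$ and $\max_au\ge0$. The total regret of all runs for these rewards is at most $\mathsf p(\sqrt{\zeta n_\ell}+1)\le\sqrt{n_\ell}$.

To bound the bonuses, discard the $\mathsf p$ samples with $\|\phi/\sigma\|_{W_h^{-1}}>1$. Let $Z$ be the sum of $\|\phi\|_{W_h^{-1}}$ over the rest. By Cauchy–Schwarz, (T2), (T3) and Step 2,
$$Z^2\le\tilde O(dH)\,(n_\ell H^2+HZ+\mathsf p).$$
Therefore $\sum_tJ(\pi_t,b)\le O(\beta_1Z)+\mathsf p=\tilde O(d\sqrt{H^3n_\ell})$.

Now let $\mu_\ell(\cdot)$ be the average of $J(\pi_t,\cdot)$ over the interval. Since $u\ge u_\ell^\pm$, the computation in Appendix C gives (2) with $\Gamma=\tilde O(d\sqrt{H^3})$. Here $\mu_\ell\le V$ holds surely, so (1) follows and $X_\ell\le32\bar\varepsilon_\ell$.

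By Lemma 1, each interval $\ell\ge2$ costs $O(\Gamma n_\ell/\sqrt{n_{\ell-1}})=O(\Gamma\sqrt T)$. The warm-up and the first interval cost $O(H\sqrt T)$. ∎

## E Proof of Theorem 5

**The environments.** The observed state is a bijection $\sigma:[N]\to\{0,1\}^m$. The actions are $\mathrm{guess}(j)$ for $j\in[N]$, $\mathrm{ask}(w)$ for binary strings $w$ of length at most $m$, and $\mathrm{wait}$. An outcome is a state-action pair. The class $\mathcal F=\{f_1,\dots,f_N\}$ is given by
$$f_i(\sigma,\mathrm{guess}(j))=\mathbf 1\{i=j\},\quad f_i(\sigma,\mathrm{ask}(w))=\tfrac12\mathbf 1\{w\text{ is a prefix of }\sigma(i)\},\quad f_i(\sigma,\mathrm{wait})=0 .$$

Let $L=\lceil4T\log_2(T+1)/m\rceil$. In the first environment, every $L$-th use of $\mathrm{wait}$ redraws $\sigma$ uniformly. In the second, $\sigma$ never changes. Take $V(u)=\max_zu(z)$, so Assumption 2 holds trivially.

**Part 1.** Give the algorithm noiseless rewards, which can only help. Fix its random seed and the sequence of bijections. Cut time into segments at every interval end and every redraw. There are at most $T/L+B$ segments. The actions and length of a segment are determined by the rewards of earlier segments.

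Within a segment, each action has nonzero reward on some set of indices $i$, and any two such sets are nested or disjoint. The segment's rewards are determined by the smallest of these sets that contains $i$, if any does. They therefore take at most $T+1$ values.

So there are at most $(T+1)^{T/L+B}$ transcripts, each containing at most $T$ guesses. The fraction of indices $i$ that are ever guessed under $f_i$ is at most
$$(T+1)^{T/L+B+1}\,2^{-m}\le2^{-m/4}\le\tfrac12 .$$
Every other index incurs regret at least $1/2$ in every round. Averaging over $i$ and the fixed randomness proves part 1.

**Descents.** A *descent with accuracy $\gamma$* starts from a prefix $w$. It estimates the means of $\mathrm{ask}(w0)$ and $\mathrm{ask}(w1)$, moves to the larger, and repeats until $w$ has length $m$. It then estimates the mean of $\mathrm{guess}(\sigma^{-1}(w))$.

Each estimate uses $O(\gamma^{-2}\log T)$ rounds. By Hoeffding's inequality, with probability at least $1-1/T$ every completed estimate is within its $\gamma$. Failures of probability $O(1/T)$ add only $O(1)$ expected regret.

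**Part 3.** Let $u=af_i$ with $a>0$; the case $a=0$ has no regret. Descend from the empty prefix with $\gamma=1/2,1/4,\dots$, and commit to the first guess whose estimate exceeds $\gamma$.

Only $\mathrm{guess}(i)$ can pass this test, and it is found once $\gamma<a/4$. The search takes $O(m\log T/a^2)$ rounds, each costing at most $a$. The regret is at most $an\wedge O(m\log T/a)=O(\sqrt{nm\log T})$.

**Part 2.** Let $u=af_i+(f_j-f_k)/4$. The learner repeats the following $\lceil\log_2T\rceil$ times. It waits for a redraw, then descends with $\gamma=1/20$ from each of the four prefixes of length two. It commits to any guess whose estimate exceeds $1/8$. If it never commits, it continues as in part 3.

Suppose $j\ne k$. Then $\mathrm{guess}(j)$ is optimal with mean at least $1/4$, and every other guess has mean at most $1/16$. So only $\mathrm{guess}(j)$ can pass. After each redraw, with probability at least $1/2$, no other index in $\{i,k\}$ shares the first two bits of $\sigma(j)$. Below that prefix, asks then have mean at least $1/8$ on the path to $\sigma(j)$ and zero off it. The descent therefore finds $j$. All repetitions fail with probability at most $1/T$.

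If $j=k$, no guess passes in the first stage, and part 3 applies afterwards.

Since $m\le\sqrt T$, the first stage lasts $Q=O((T/m)\log^2T)$ rounds and costs at most $2(n\wedge Q)\le2\sqrt{nQ}$. The bound of part 3 is also $O(\sqrt{nQ})$. Hence $C=O(\sqrt Q)$. ∎

## F Base Learners for Table 1

Below, $p$ is the base learner's failure probability. Rewards are rescaled to $[0,1]$ where needed. Azuma's inequality converts each cited regret into $\mathrm{Reg}_n$.

- **Linear bandits.** OFUL has regret $O\big(\sqrt{dn\log T\,(d\log T+\log(1/p))}\big)$ (Abbasi-Yadkori et al., 2011). Apply Theorem 1 with $N\le(3T)^d$.
- **$K$ arms.** SquareCB has regret $O(\sqrt{Kn\log(|\mathcal G_a|/p)})$ (Foster and Rakhlin, 2020). Apply Theorem 1.
- **General models.** Let $\mathcal P$ be a finite class of maps from actions to outcome laws that contains the true one. Let $\mathcal M_a=\mathcal P\times\mathcal G_a$, with $\pm1$ rewards. Suppose its decision-estimation coefficient, over reference models in the convex hull, is at most $\rho/\gamma$ for all $a$ and $\gamma$, where $\rho\ge1$. Then E2D has regret $n\rho/\gamma+O(\gamma\log(|\mathcal M_a|/p))$ (Foster et al., 2021). Optimize $\gamma$ and apply Theorem 1.
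- **Average reward.** UCRL2 has regret $O(DS\sqrt{An\log(n/p)})$ from every initial state (Jaksch et al., 2010). Apply Theorem 1 with $N\le(2T+1)^{SA}$.
- **POMDPs.** In undercomplete $\alpha$-weakly revealing POMDPs with known rewards on observations, OMLE has regret $C\sqrt n$ for all $n\le T$ (Liu et al., 2022). Here $C$ is polynomial in the model size, $H$, $1/\alpha$ and $\log(T/p)$. Apply Theorem 3, with outcomes equal to step-observation pairs and one-hot features. A learner started mid-episode first waits for the next episode, which adds $O(\sqrt H)$ to $C$.
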